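# How Many Estimates Does an Agent Need? Aggregative Games on Directed Communication Graphs

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the algorithm of Arefizadeh and Nedić for aggregative games on a directed graph, each of the $N$ agents keeps $N$ estimates of the aggregate. We determine the cost of using only $m$ estimates on a fixed, known graph of diameter $D$. The cost is the lag: the tracking error beyond that forced by graph distances, measured in rounds. With $N$ estimates and shortest-path weights, the lag is zero. For any fixed $\eta>0$ and $m\le N^{1-\eta}$, there are graphs on which every linear time-invariant tracker has lag of order $D$, which two estimates already achieve. The optimal worst-case lag is $\min\{D,N/m\}$ for time-varying linear trackers. It is $\min\{\sqrt{D/m},\sqrt N/m\}$ for arbitrary randomized trackers with finite-precision messages, a budget on expected message size, and a known bound on the total speed of the decisions. These two laws hold up to an additive constant, logarithmic factors and a factor $N^\eta$. We show that the last law also governs the tracking of a moving Nash equilibrium in games with contractive responses.**

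*Index Terms*—**aggregative games; Nash equilibrium tracking; directed communication networks; lower bounds**

## I. Introduction

The cost of a player in an aggregative game depends on its own decision and on the sum of all decisions. Such games model, for example, vehicle charging and road traffic [14]. Without a coordinator, every agent must estimate the sum from the messages of its neighbors while the decisions keep changing.

The work in [2] couples projected gradient steps with an aggregate tracker on undirected graphs. Coupling constraints are treated in [3] and linear convergence in [4]. These methods use dynamic average consensus [6] with balanced weights. For unbalanced digraphs, the paper [1] lets every agent keep one estimate for each agent in the network, and closes by asking whether this can be avoided. If only convergence is required, it can, for instance by push-sum [5]. This leaves open what the $N$ estimates buy, and how much of it a smaller algorithm can retain.

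Related questions arise outside game theory. In a directed acyclic network, connecting every source to every terminal does not ensure that finite-field sums can be delivered at unit rate [7], [8]. That obstruction concerns exact computation, and it disappears on strongly connected graphs when delay is ignored. The lower bounds for aggregation on digraphs in [9] rely on the topology being unknown. We are not aware of an earlier tight trade-off between message size and tracking error on known digraphs.

We first observe that, with shortest-path weights, the tracker of [1] has the least possible worst-case error at every agent, for every profile of speeds. We call the excess over this error the lag, and determine it for three classes of trackers. In the table, upper bounds use $O(m+\log N)$ vectors and hold on every graph. Lower bounds apply to the lag plus three, on a suitable graph, for $m\le N^{1-\eta}$ and $D\le N/2$.

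| Tracker | Upper bound | Lower bound |
|---|---|---|
| Linear, time-invariant | $2D$ | $\Omega(D)$ |
| Linear | $O(\min\{D,N/m\})$ | $\Omega(\min\{D,N^{1-\eta}/m\})$ |
| Arbitrary, finite precision | $O(\lambda_*)$ | $\Omega(N^{-\eta}\lambda_*)$ |

Here
$$\lambda_*=\min\{\sqrt{D/m},\ \sqrt N/m\}.$$
Thus, in the time-invariant class to which [1] belongs, almost all of the $N$ estimates are needed to improve on the worst-case order achieved by two. For bounded lag on all graphs, linear trackers need almost $N$ vectors, whereas about $\sqrt N$ are necessary and sufficient in general. We transfer the general bounds to games with contractive responses. We also give static games that the $N$-estimate method solves in five rounds, while any algorithm with small messages needs polynomially many.

Several ingredients are borrowed. The square-root gain from random reporting appears in distributed counting with a coordinator [10]. Our information bound follows the reconstruction idea of [11], and our hard matrix is certified by a dual polynomial, as in [12].

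Organization of the paper: Section II gives the model. Section III presents the trackers and the resulting algorithm for games. Section IV proves the lower bounds, and Section V concludes.

## II. Formulations and Notations

The agents $\mathcal N=\{1,\dots,N\}$ communicate over a digraph $G$. We write $d(l,i)$ for the distance from $l$ to $i$, and $\sigma_j(A)$ for the $j$th largest singular value of $A$. For a random vector, $\|X\|_{\rm rms}=(\mathbb E\|X\|^2)^{1/2}$.

**Assumption 1.** *The graph $G$ is fixed and strongly connected, has diameter at most $D\le N$, and is known when the algorithm is designed.*

Agent $l$ has a signal $z_l^k\in\mathbb R^n$, with $z_l^k=0$ for $k\le0$. In [1], this signal is its decision. Put $\Delta_l^k=z_l^k-z_l^{k-1}$. The signals have *speeds* $s_1,\dots,s_N$ if $\|\Delta_l^k\|\le s_l$ for all $l,k$. A bound $S\ge\sum_l s_l$ is known, but the individual speeds are not.

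In round $k\ge1$, agent $i$ observes $z_i^k$ and the messages sent to it in round $k-1$. It then outputs an estimate $v_i^k$ of $\bar z^k=\sum_l z_l^k$ and sends new messages. Such a rule is a *tracker*. It has *width* $m$ if each link carries at most $m$ vectors per round.

A tracker is *linear* if every message and output is a linear combination of the agent's signal values and received vectors, with scalar coefficients fixed in advance. It is *time-invariant* if these coefficients depend on time only through the age of each term.

**Definition 1.** *A tracker has lag at most $\lambda$ if, for all speeds with $\sum_l s_l\le S$, all signals with these speeds, and all $i,k$,*
$$\|v_i^k-\bar z^k\|_{\rm rms}\le\sum_l d(l,i)s_l+\lambda S. \tag{1}$$

The tracker of [1] keeps at agent $i$ a vector $v_j^{i,k}$ for every $j\in\mathcal N$, and updates
$$v_j^{i,k}=\sum_l[W_j]_{il}\,v_j^{l,k-1}+\Delta_i^k. \tag{2}$$
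Here $W_j$ is column stochastic and absorbing at $j$, and agent $i$ outputs $v_i^{i,k}$. We allow zero weights on links. *Shortest-path weights* are those for which each $l\ne j$ puts weight one on the next node of a shortest path to $j$.

**Proposition 1.** *With shortest-path weights, the tracker (2) outputs*
$$y_i^k=\sum_l z_l^{k-d(l,i)} \tag{3}$$
*and has lag zero. For any speeds and any $k\ge D$, no tracker has worst-case error below $\sum_l d(l,i)s_l$ at agent $i$.*

*Proof.* The increment $\Delta_l^t$ is absorbed at $i$ in round $t+d(l,i)$. This gives (3), and hence (1) with $\lambda=0$. For a unit vector $e$, agent $i$ cannot distinguish in round $k$ between the two signal profiles $z_l^t=\pm s_l\max\{0,t-k+d(l,i)\}e$. Their sums are $2\sum_l d(l,i)s_l$ apart. □

We now describe the games. At time $k$, player $i$ minimizes $f_i^k(x_i,\bar x)$ over a nonempty closed convex set $K_i$, where $\bar x=\sum_l x_l$. With the other decisions fixed, this cost is convex and differentiable in $x_i$, with gradient $F_i^k(x_i,\bar x)$.

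**Assumption 2.** *Each $F_i^k(x_i,u)$ is defined on $K_i\times\mathbb R^n$. It is continuous and $\mu_i$-strongly monotone in $x_i$, and $L_i$-Lipschitz in $u$. With $a_i=L_i/\mu_i$, we have $\rho=\sum_i a_i<1$.*

This contraction condition replaces the strict monotonicity used in [1]. Let $b_i^k(u)$ be the unique solution of $VI(K_i,F_i^k(\cdot,u))$. Adding the variational inequalities for two values of $u$ shows that $b_i^k$ is $a_i$-Lipschitz. Hence $\sum_i b_i^k$ has a unique fixed point $u^k$, and the unique Nash equilibrium is $x_i^{*,k}=b_i^k(u^k)$.

**Assumption 3.** *We have $b_i^0(0)=0$ and $\|b_i^k(u)-b_i^{k-1}(u)\|\le\kappa_i$ for all $i$, $u$ and $k\ge1$, where $\sum_i\kappa_i\le(1-\rho)S$.*

Thus play starts at an equilibrium, taken as the origin, and the costs drift at bounded rates.

## III. Proposed Methods and Their Accuracy

A *packet* issued by agent $l$ is a vector forwarded without waiting along a fixed shortest-path out-tree rooted at $l$. It reaches $i$ exactly once, after $d(l,i)$ rounds. In the trackers below, an agent stores $O(1)$ vectors besides the packets it is forwarding. The fixed routing tables are not counted.

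*Tree tracker.* Run (2) only for $j=1$, with shortest-path weights, and pass the output of agent 1 down its out-tree.

*Periodic tracker.* Let $P=\lceil N/m\rceil$, and give each agent an offset $o_l$. In rounds $t\equiv o_l\pmod P$, called its turns, agent $l$ issues $z_l^t-z_l^{t-P}$. Each agent outputs the sum of all packets that have reached it, including its own.

The next two trackers also use random samples. Put $\theta=S/m$. If $\Delta_l^t\ne0$, let
$$\nu=\max\{1,\lfloor\theta/\|\Delta_l^t\|\rfloor\}.$$
Using a fresh coin, agent $l$ issues the *sample* $\tilde\Delta_l^t=\nu\Delta_l^t$ with probability $1/\nu$. If no sample is issued, set $\tilde\Delta_l^t=0$.

*Sampled periodic tracker.* At each turn $t$, agent $l$ also issues the correction $\sum_{t-P<t'\le t}(\Delta_l^{t'}-\tilde\Delta_l^{t'})$. Each agent outputs the sum of all samples and corrections that have reached it.

*Sampled tree tracker.* Divide time into epochs of length $D$. The increments over each epoch are summed toward agent 1, and the result is sent down its out-tree. All agents therefore know $\bar z^{jD}$ by round $(j+2)D$. In round $k$, let $j=\max\{0,\lfloor k/D\rfloor-2\}$. Each agent outputs $\bar z^{jD}$ plus all samples issued after round $jD$ that have reached it. This requires one running sum for each of three epochs.

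For use in a feedback loop, we allow random signals. We call them *admissible* if $z^k$ is determined by the coins of rounds before $k$, and $\|\Delta_l^k\|_{\rm rms}\le s_l$ with $\sum_l s_l\le S$.

**Theorem 1.** *Let Assumption 1 hold and $1\le m\le N$. With suitable offsets, the four trackers satisfy*
$$\|v_i^k-y_i^k\|_{\rm rms}\le\lambda S \tag{4}$$
*for all admissible signals, and so have lag at most $\lambda$, with the following parameters.*

| Tracker | Vectors per agent and round | $\lambda$ |
|---|---|---|
| Tree (linear, time-invariant) | $2$ | $2D$ |
| Periodic (linear) | $O(m+\log N)$ | $N/m$ |
| Sampled tree | $O(m)$ in expectation | $\sqrt{3D/m}$ |
| Sampled periodic | $O(m+\log N)$ in expectation | $\sqrt N/m$ |

*Proof.* The tree tracker outputs $\sum_l z_l^{k-d(l,1)-d(1,i)}$. Each delay exceeds $d(l,i)$ by at most $2D$, which gives (4). For the periodic tracker, the excess is at most $P-1\le N/m$.

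In round $k$, agent $i$ handles the periodic packet of $l$ only if $o_l+d(l,i)\equiv k\pmod P$. With independent uniform offsets, the number of such $l$ is binomial with mean at most $m$. By the Chernoff bound, it exceeds $6m+3\log_2N$ with probability at most $N^{-3}$. There are at most $N^2$ pairs $(i,k\bmod P)$, so some fixed offsets work for all of them.

Given the past, a sample is issued with probability at most $2\|\Delta_l^t\|/\theta$. An agent thus handles at most $2S/\theta=2m$ samples per round in expectation.

The errors $\xi_l^t=\tilde\Delta_l^t-\Delta_l^t$ have conditional mean zero and are conditionally independent within a round. They are therefore pairwise orthogonal. Moreover,
$$\mathbb E\|\xi_l^t\|^2=\mathbb E\big[(\nu-1)\|\Delta_l^t\|^2\big]\le\theta s_l .$$
For both sampled trackers,
$$v_i^k-y_i^k=\sum_l\sum_{t\in I_l}\xi_l^t,$$
where $I_l$ is a deterministic interval ending at $k-d(l,i)$. For the tree version it starts after $jD$, so $|I_l|\le3D$. For the periodic version it starts after the last turn of $l$ up to that time, so $|I_l|\le N/m$. Hence
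$$\mathbb E\|v_i^k-y_i^k\|^2\le\frac{S^2}{m}\max_l|I_l|,$$
which proves (4). □

**Remark 1.** The sampled trackers work with finite precision. Round the signals to a cubic grid with error at most $S/N^2$, and use the speed bound $3S$. Since $\nu$ is an integer, every transmitted vector is a grid point of norm $O(NS)$. Together with its labels, it takes $O(n\log(nN))$ bits. The lag becomes at most $3\lambda+1/N$.

For the games, we run a tracker on smoothed decisions. With $z_i^1=0$, agent $i$ plays and updates
$$x_i^k=b_i^k(v_i^k),\qquad z_i^{k+1}=(1-\gamma)z_i^k+\gamma x_i^k. \tag{5}$$
The benchmark is the *$N$-estimate method*, which uses (3) and $\gamma=1$:
$$\hat x_i^k=b_i^k(\hat y_i^k),\qquad \hat y_i^k=\sum_l\hat x_l^{k-1-d(l,i)}, \tag{6}$$
with $\hat x^k=0$ for $k\le0$.

**Theorem 2.** *Let Assumptions 1–3 hold. Put*
$$s_i=\kappa_i+a_iS,\qquad \delta_i=\sum_l(1+d(l,i))s_l,\qquad \bar\delta=\frac{\sum_l a_l\delta_l}{1-\rho}.$$
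*Then $\|\hat x_i^k-x_i^{*,k}\|\le a_i(\delta_i+\bar\delta)$ for all $i,k$.*

*Run (5) with any tracker of Theorem 1, using the speed bound $S'=4S/(1-\rho)$ and $\gamma=(1+4\lambda/(1-\rho))^{-1}$. Then the vector counts of Theorem 1 hold, and for all $i,k$,*
$$\|x_i^k-\hat x_i^k\|_{\rm rms}\le\frac{8a_i\lambda S}{(1-\rho)^2}. \tag{7}$$

*Proof.* Note that $\sum_i s_i\le S$. The contraction property gives $\|u^k-u^{k-1}\|\le S$, so $x_i^{*,k}$ has speed $s_i$. By induction in (6), so does $\hat x_i^k$.

Extend $x^{*,k}$ by zero to $k<0$. If the first claim holds before round $k$, then
$$\|\hat y_i^k-u^k\|\le\delta_i+\sum_l a_l(\delta_l+\bar\delta)=\delta_i+\bar\delta.$$
Applying $b_i^k$ proves the claim in round $k$.

For (7), let $\Gamma=8\lambda S/(1-\rho)^2$ and $e_i=s_i(1-\gamma)/\gamma+a_i\Gamma$. We show by induction that
$$\|z_i^k-\hat x_i^{k-1}\|_{\rm rms}\le e_i,\qquad \|z_i^k-z_i^{k-1}\|_{\rm rms}\le s_i+2\gamma a_i\Gamma. \tag{8}$$
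Both bounds hold for $k\le1$. Suppose that they hold through round $k$. Since $\gamma\Gamma\le2S/(1-\rho)$, the speeds in (8) sum to at most $S'$. Theorem 1 therefore applies through round $k$, and
$$\|v_i^k-\hat y_i^k\|_{\rm rms}\le\lambda S'+\sum_l e_l\le\frac{8\lambda S}{1-\rho}+\rho\Gamma=\Gamma.$$
This gives (7) in round $k$. By (5),
$$\|z_i^{k+1}-\hat x_i^k\|_{\rm rms}\le(1-\gamma)(e_i+s_i)+\gamma a_i\Gamma=e_i,$$
$$\|z_i^{k+1}-z_i^k\|_{\rm rms}\le\gamma(a_i\Gamma+s_i+e_i)=s_i+2\gamma a_i\Gamma,$$
which completes the induction. □

## IV. Lower Bounds

In this section, agents have unlimited memory and computing power, and may send different messages on different links. Randomized algorithms may share coins. An algorithm *uses $B$ bits* if, for every allowed input, each link carries in each round a self-delimiting string of expected length at most $B$.

The first lemma shows that few shared links can produce a connection pattern with a linear number of large singular values.

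**Lemma 1.** *For every $\eta\in(0,1)$ there is $c_0\in(0,1/4)$ with the following property. For every sufficiently large integer $R$, there are an integer $q$ with $q^2\le R^{\eta/2}$ and words $\alpha_1,\dots,\alpha_R,\beta_1,\dots,\beta_R\in\mathbb Z_q^q$ such that the matrix*
$$M_{il}=\mathbf 1\{\alpha_i\text{ and }\beta_l\text{ agree in some position}\}$$
*satisfies $\sigma_{4r}(M)\ge c_0\sqrt R$, where $r=\lfloor c_0R\rfloor$.*

*Proof.* Fix an integer $t>4/\eta$ and let $q=t+\lceil R^{1/t}\rceil$. Then $(q-1)^t\ge R$, and $q^2\le R^{\eta/2}$ for large $R$.

Choose all words independently and uniformly. The number $X$ of agreements between two words is binomial with parameters $q$ and $1/q$. Thus $\Pr(X=j)\ge t^{-t}/4$ for $0\le j\le t$. Define
$$w(j)=\frac{(-1)^{j+1}\binom tj}{\Pr(X=j)}\quad(0\le j\le t),\qquad w(j)=0\quad(j>t).$$
Then $|w|\le C:=4(2t)^t$. A $t$th finite difference annihilates polynomials of lower degree, so
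$$\mathbb E[w(X)p(X)]=0\ \text{ if }\deg p<t,\qquad \mathbb E[w(X)\mathbf 1\{X\ge1\}]=1. \tag{9}$$

View $w(X)$ as a function of $\alpha-\beta\in\mathbb Z_q^q$, with Fourier coefficients $\hat w(\omega)$. Suppose that $\omega$ has $s$ nonzero entries. Given the set of agreeing positions, the mean of its character is a product over the support of $\omega$. Each factor equals $1$ at an agreement and $-1/(q-1)$ otherwise. Hence $\hat w(\omega)$ depends only on the support.

This product has degree $s$ in the agreement indicators. A product of $j$ distinct indicators has conditional mean $\binom Xj/\binom qj$ given $X$. By (9), it follows that $\hat w(\omega)=0$ for $s<t$. For $s\ge t$, at least $(q-1)^t\ge R$ characters have the same support, so Parseval's identity gives $|\hat w(\omega)|^2\le C^2/R$. Consequently,
$$\sum_\omega|\hat w(\omega)|^4\le C^4/R.$$

Let $W_{il}=w(X(\alpha_i,\beta_l))$, and expand
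$$T:=\operatorname{tr}\big((WW^{\mathsf T})^2\big)=\sum_{i,i',l,l'}W_{il}W_{i'l}W_{i'l'}W_{il'}.$$
A term with $i\ne i'$ and $l\ne l'$ has mean $\sum_\omega|\hat w(\omega)|^4$. There are at most $2R^3$ other terms. Thus $\mathbb ET\le3C^4R^3$, while $\mathbb E\langle W,M\rangle=R^2$ by (9).

Some choice of words therefore satisfies $\langle W,M\rangle-T/(6C^4R)\ge R^2/2$. Since $\langle W,M\rangle\le CR^2$, this choice has
$$\langle W,M\rangle\ge R^2/2,\qquad T\le6C^5R^3.$$
Apply von Neumann's trace inequality and split the sum after $4r$ terms. Using $\|M\|_F\le R$ and $\|W\|_F\le CR$, we obtain
$$\frac{R^2}2\le\sum_j\sigma_j(W)\sigma_j(M)\le(4rT)^{1/4}R+\sigma_{4r}(M)\,CR^{3/2}.$$
With $c_0=1/(6144C^5)$, the first term on the right is at most $R^2/4$. Hence $\sigma_{4r}(M)\ge\sqrt R/(4C)\ge c_0\sqrt R$. □

We now construct the graph. Fix $\eta\in(0,1)$, let $N$ be large in terms of $\eta$, and take integers $3\le D\le N/2$ and $1\le m\le N^{1-\eta}$. Set
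$$\tau=\min\{D,\lfloor N^{1-\eta}/m\rfloor\},\qquad R=\lfloor m\tau N^\eta/8\rfloor.$$
Apply Lemma 1 and put $h=q^2$. Then $R\le N/8$ and $h\le N^{\eta/2}$. For large $N$,
$$2r\ge c_0R,\qquad 15hm\tau\le r. \tag{10}$$
The graph $G_*$ consists of the following parts.

- There are $R$ *sources*, indexed by $l$, and $R$ *sinks*, indexed by $i$.
- For each position $j$ and symbol $y$, there is a *hub link* between two new nodes. Source $l$ points to its tail if $\beta_l(j)=y$. Its head points to sink $i$ if $\alpha_i(j)=y$.
- Source $l$ points directly to sink $i$ exactly when $M_{il}=0$.
- There is a directed *return path* with $D-1$ nodes. Idle nodes bring the total to $N$. Every node off the path points to its first node, and its last node points to every node off the path.

The graph is strongly connected and has diameter at most $D$. Every sink is within distance three of every source. Below, only the sources have inputs.

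**Lemma 2.** *Given source inputs $g$, let $g^{(i)}$ be obtained by setting to zero the inputs of all sources with $M_{il}=0$. For $k\le D$, the output of sink $i$ in round $k$ under $g^{(i)}$ is a function of the coins and of the hub-link messages through round $k$ under $g$. This function is linear for a linear tracker, and is a convolution for a time-invariant one.*

*Proof.* Through round $D$, the messages received from the return path do not depend on the inputs. For a linear tracker, they are zero. The hub links feeding sink $i$ hear only sources with $M_{il}=1$, so they carry the same messages under $g$ and $g^{(i)}$. The sources pointing directly to $i$ have zero input under $g^{(i)}$. These facts determine everything that sink $i$ receives. □

Under $g^{(i)}$, the sum of the inputs is $\sum_l M_{il}g_l$. So, although every sink estimates the same sum, the hub links must convey an approximation of the whole vector $Mg$.

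**Lemma 3.** *Suppose that the sources receive vectors $g_l\in\mathbb R^n$ with $\sum_l\|g_l\|\le1$, and that an algorithm uses $2mn$ bits. Then, for some input and some sink, the estimate of $\sum_l g_l$ in round $\tau$ has mean square error at least $c_0^3/(8R)$.*

*Proof.* Let $Z$ be a standard Gaussian vector in $\mathbb R^{Rn}$, conditioned on $\sum_l\|Z_l\|\le2R\sqrt n$. This event has probability at least $1/2$. Take $g=Z/(2R\sqrt n)$, and let $Y$ consist of the coins and the hub-link messages through round $\tau$.

The mutual information of $Z$ and $Y$ is at most $2hmn\tau\ln2$. Hence the conditional law of $Z$ given $Y$ has expected relative entropy at most $(2hmn\tau+1)\ln2$ with respect to the standard Gaussian.

Let $\Sigma=\mathbb E\operatorname{Cov}(Z\mid Y)$. The Gaussian maximum-entropy inequality and the convexity of $-\ln\det$ give
$$\tfrac12(\operatorname{tr}\Sigma-Rn-\ln\det\Sigma)\le(2hmn\tau+1)\ln2.$$
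Every eigenvalue contributes a nonnegative amount to the left side. One below $1/2$ contributes at least $(\ln2-1/2)/2$. By (10), at most $30hmn\tau\le2rn$ eigenvalues lie below $1/2$. Thus $\Sigma\succeq\Pi/2$ for an orthogonal projector $\Pi$ of corank at most $2rn$.

By the Eckart–Young theorem and Lemma 1, any estimate of $(M\otimes I_n)Z$ based on $Y$ has mean square error at least
$$\tfrac12\|(M\otimes I_n)\Pi\|_F^2\ge rn\,c_0^2R.$$
By Lemma 2, the outputs of the sinks under the respective inputs $g^{(i)}$ give such an estimate after rescaling. Dividing by $4R^2n$ and averaging over the $R$ sinks yields the lower bound $rc_0^2/(4R^2)\ge c_0^3/(8R)$. Each $g^{(i)}$ is an allowed input, so the claim follows. □

**Theorem 3.** *Let $\eta,N,D,m$ and $G_*$ be as above. Suppose that a tracker has root mean square error at most $\Lambda S$ at every sink and in every round, whenever only the sources move and their speeds sum to at most $S$. This holds with $\Lambda=\lambda+3$ if its lag is at most $\lambda$. There is $c>0$, depending only on $\eta$, such that:*

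*(a) If the tracker is linear and time-invariant, with width $m$, then $\Lambda\ge cD$.*

*(b) If it is linear, with width $m$, then $\Lambda\ge c\min\{D,N^{1-\eta}/m\}$.*

*(c) If it uses $2mn$ bits, then $\Lambda\ge cN^{-\eta}\lambda_*$.*

*Proof.* In (a) and (b), we may take $n=1$ and $S=1$. Proposition 1 gives $\Lambda\ge1$.

(a) For $0\le k<D$ and $M_{il}=1$, let $[A_k]_{il}$ be the output of sink $i$ in round $k+1$ after a unit impulse at source $l$ in round 1. Put $[A_k]_{il}=0$ if $M_{il}=0$. By Lemma 2,
$$\sum_{k<D}A_k\zeta^k\equiv Q_1(\zeta)Q_2(\zeta)\pmod{\zeta^D}$$
for polynomial matrices $Q_1,Q_2$ of inner dimension $hm\le r$.

Let $E_k=A_0+\dots+A_k-M$. If only source $l$ moves and $M_{il}=1$, the error of sink $i$ in round $D$ is $\sum_{t=1}^D[E_{D-t}]_{il}\Delta_l^t$. Choosing the signs of the increments gives
$$\sum_{k<D}|[E_k]_{il}|\le\Lambda.$$
This also holds when $M_{il}=0$. Define
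$$H(\zeta)=M+(1-\zeta)\sum_{k<D}E_k\zeta^k.$$
Then $H\equiv Q_1Q_2\pmod{\zeta^D}$, and
$$\|H(\zeta)-M\|_F\le\Lambda|1-\zeta|R\qquad\text{for }|\zeta|\le1. \tag{11}$$

Put $\varepsilon=c_0^{3/2}/(2\Lambda)$ and $\zeta_0=1-\varepsilon$. Weyl's inequality, (10) and (11) give
$$\sigma_{2r}(H(\zeta_0))\ge\sigma_{4r}(M)-\frac{\Lambda\varepsilon R}{\sqrt{2r}}\ge\frac{c_0\sqrt R}{2}.$$
Let $U$ and $V$ contain the first $2r$ left and right singular vectors of $H(\zeta_0)$, and set
$$\psi(\zeta)=\frac{\det\big(U^{\mathsf T}H(\zeta)V\big)}{(1+\Lambda(1-\zeta))^{2r}}.$$
This function is analytic on the closed unit disk. Since $1+\Lambda\varepsilon\le2$, we have $|\psi(\zeta_0)|\ge(c_0^2R/16)^r$.

On the disk, $\operatorname{Re}(1-\zeta)\ge0$, and therefore
$$|1+\Lambda(1-\zeta)|^2\ge\tfrac12(1+\Lambda|1-\zeta|)^2.$$
Also, $|\det(U^{\mathsf T}HV)|\le(\|H\|_F^2/(2r))^r$. Together with (10) and (11), these bounds yield $|\psi|\le(2R/c_0)^r$ on the disk.

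Write $H=Q_1Q_2+\zeta^DQ_3$ and expand the determinant by multilinearity in its columns. A nonzero term takes at most $r$ columns from $U^{\mathsf T}Q_1Q_2V$, so at least $r$ of its columns carry the factor $\zeta^D$. Thus $\psi$ vanishes to order at least $Dr$ at zero. By the Schwarz lemma,
$$(c_0^2R/16)^r\le(1-\varepsilon)^{Dr}(2R/c_0)^r.$$
Hence $\varepsilon D\le\ln(32/c_0^3)$, which proves (a).

(b) Use the ramps $z_l^k=kg_l$. Let $(Ag)_i$ be the output of sink $i$ in round $\tau$ under $g^{(i)}$. By Lemma 2, $\operatorname{rank}A\le hm\tau\le2r$. Taking $g$ to be a standard basis vector gives $|A_{il}-\tau M_{il}|\le\Lambda$. By the Eckart–Young theorem,
$$\Lambda R\ge\|A-\tau M\|_F\ge\tau\sqrt{2r}\,c_0\sqrt R\ge c_0^{3/2}\tau R.$$
This proves (b).

(c) Apply Lemma 3 to the ramps $z_l^k=kSg_l$. It gives
$$\Lambda\ge\frac{c_0^{3/2}\tau}{\sqrt{8R}}\ge c_0^{3/2}N^{-\eta/2}\sqrt{\tau/m}\ge\frac{c_0^{3/2}}{\sqrt2}N^{-\eta}\lambda_*, \tag{12}$$
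where the last step uses $\tau\ge\frac12N^{-\eta}\min\{D,N/m\}$. □

The next theorem applies to every algorithm for the game, whether or not it estimates the aggregate.

**Theorem 4.** *Let $\eta,N,D,m,\tau$ and $G_*$ be as above. There are two families of strongly monotone quadratic games with decisions in $\mathbb R^{2n}$ that satisfy Assumption 2 with $\rho=1/2$, and with $a_i=a:=1/(2R)$ at the sinks. For any algorithm that uses $2mn$ bits, in which each agent observes only its own cost and its incoming messages, the following hold with $c=c(\eta)>0$.*

*(a) The first family satisfies Assumption 3, and (6) has error at most $2aS$ at every sink in every round. For some game and some sink, the algorithm has*
$$\|x_i^\tau-x_i^{*,\tau}\|_{\rm rms}\ge c\,aS\,N^{-\eta}\lambda_*.$$

*(b) The second family is static, and the equilibrium decisions of the sinks have norm at most $a$. The method (6) is at the exact equilibrium from round five on. For some game and some sink, the algorithm has root mean square error at least $ca/\sqrt N$ in round $\tau=\min\{D,\lfloor N^{1-\eta}/m\rfloor\}$.*

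*Proof.* Write $x_i=(x_i',x_i'')$. Source $l$ has the strategy set $\mathbb R^n\times\{0\}$ and the cost $\frac12\|x_l-(g_l^k,0)\|^2$. Each sink has the strategy set $\{0\}\times\mathbb R^n$ and the cost
$$\tfrac12\|x_i\|^2-a\,(x_i'')^{\mathsf T}(\bar x'-x_i').$$
All other agents have the strategy set $\{0\}$. On the product of the strategy sets, the linear part of the game mapping is the identity minus an operator of norm $aR=1/2$. The game is therefore strongly monotone.

At equilibrium, every sink has $x_i''=a\sum_l g_l^k$. Thus $x_i''/a$ serves as an estimate of the sum of the source inputs.

Let $\sum_l\|g_l\|\le1$. For (a), take $g_l^k=kSg_l/2$. The delays from sources to sinks in (6) are at most four, so its error is at most $2aS$. The lower bound follows from Lemma 3 as in (12).

For (b), take $g_l^k=g_l$. Under (6), the sources are at equilibrium from round 1 and the sinks from round 5. The lower bound follows from Lemma 3 and $8R\le N$. □

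**Remark 2.** The separation in Theorem 3 depends on the links being directed. On an undirected graph, the sparse covers of [13] provide, for each radius $2^j$, trees of depth $O(2^j\log N)$ with two properties: every ball of that radius lies in one tree, and every node lies in $O(\log N)$ trees.

Take $j=0,\dots,J=\lceil\log_2D\rceil$ and $t_j=2^jt_0$, with a suitable $t_0=O(\log N)$. Let $Z_j^k$ be the sum of the signals over a tree containing the ball of radius $2^j$ around $i$. Using local delay lines, agent $i$ learns $Z_j^{k-t_j}$ in round $k$, and can output
$$z_i^k-z_i^{k-t_0}+\sum_{j<J}\big(Z_j^{k-t_j}-Z_j^{k-t_{j+1}}\big)+Z_J^{k-t_J}.$$
This expression counts each increment at most once, and omits an increment of $l$ only if its age is below $2t_0d(l,i)$. It defines a time-invariant linear tracker of width $O(\log^2N)$ with error $O(\log N)\sum_l d(l,i)s_l$. On $G_*$ with $D=\lfloor N/2\rfloor$, the corresponding factor is $\Omega(N)$, even at width $N^{1-\eta}$.

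## V. Conclusions and Future Work

With shortest-path weights, the $N$ estimates of [1] give every agent the least possible worst-case tracking error. On general directed graphs, a linear tracker needs almost as many to stay within a bounded lag of this optimum. Random sampling lowers the requirement to about $\sqrt N$ vectors, and no finite-precision algorithm improves this exponent. With a constant expected number of vectors, sampling already gives lag $O(\sqrt D)$.

Three questions remain open. The first is whether a deterministic nonlinear tracker can attain $\lambda_*$. The second is whether the loss $N^\eta$ in the lower bounds can be reduced to a polylogarithmic factor. The third is whether the agentwise comparison (7) extends to monotone games without the contraction condition.

## References

[1] Arefizadeh S, Nedić A. A distributed algorithm for aggregative games on directed communication graphs. In Proceedings of the 61st IEEE Conference on Decision and Control, 2022.

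[2] Koshal J, Nedić A, Shanbhag U.V. Distributed algorithms for aggregative games on graphs. Operations Research, 64 (3) 680–704, 2016.

[3] Belgioioso G, Nedić A, Grammatico S. Distributed generalized Nash equilibrium seeking in aggregative games on time-varying networks. IEEE Transactions on Automatic Control, 66 (5) 2061–2075, 2021.

[4] Carnevale G, Fabiani F, Fele F, Margellos K, Notarstefano G. Tracking-based distributed equilibrium seeking for aggregative games. IEEE Transactions on Automatic Control, 69 (9) 6026–6041, 2024.

[5] Zhu R, Zhang J, You K, Başar T. Asynchronous networked aggregative games. arXiv:2101.08973, 2021.

[6] Kia S.S, Van Scoy B, Cortés J, Freeman R.A, Lynch K.M, Martínez S. Tutorial on dynamic average consensus: The problem, its applications, and the algorithms. IEEE Control Systems Magazine, 39 (3) 40–72, 2019.

[7] Ramamoorthy A, Langberg M. Communicating the sum of sources over a network. IEEE Journal on Selected Areas in Communications, 31 (4) 655–665, 2013.

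[8] Rai B.K, Dey B.K. On network coding for sum-networks. IEEE Transactions on Information Theory, 58 (1) 50–63, 2012.

[9] Kuhn F, Oshman R. The complexity of data aggregation in directed networks. In Proceedings of the International Symposium on Distributed Computing, 2011.

[10] Huang Z, Yi K, Zhang Q. Randomized algorithms for tracking distributed count, frequencies, and ranks. In Proceedings of the ACM Symposium on Principles of Database Systems, 2012.

[11] Dinur I, Nissim K. Revealing information while preserving privacy. In Proceedings of the ACM Symposium on Principles of Database Systems, 2003.

[12] Sherstov A.A. The pattern matrix method. SIAM Journal on Computing, 40 (6) 1969–2000, 2011.

[13] Awerbuch B, Peleg D. Sparse partitions. In Proceedings of the 31st IEEE Symposium on Foundations of Computer Science, 1990.

[14] Paccagnan D, Gentile B, Parise F, Kamgarpour M, Lygeros J. Nash and Wardrop equilibria in aggregative games with coupling constraints. IEEE Transactions on Automatic Control, 64 (4) 1373–1388, 2019.
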